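# Decentralized Multimarginal Optimal Transport with Sublinear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multimarginal optimal transport (MOT) when each of $m$ distributions on $n$ points is held by a different agent. We show that the agents can solve it while exchanging far less than one marginal. For every cost tensor, fixed $m$ and fixed accuracy, $O(n^{1-c})$ bits give them sampling access to a near-optimal plan with exactly the prescribed marginals, where $c>0$ is independent of $n$ and of the cost. The method is constraint sampling, with the violated constraints predicted from a few dual coordinates. We also prove that no polynomial saving survives when the number of marginals grows. If the support points are private as well, the saving persists for two marginals and is impossible for three.

## I. Introduction

Optimal transport (OT) compares probability distributions through their cheapest coupling. The multimarginal version couples $m$ distributions at once, and it arises in barycenter computation, economics and density functional theory [1]. In the discrete case, a tensor $C$ and probability vectors $p_1,\dots,p_m\in\mathbb R^n$ are given, and one computes
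$$\mathrm{MOT}=\min\{\langle C,X\rangle:\ X\in\mathbb R_+^{n\times\dots\times n},\ p_k(X)=p_k,\ k=1,\dots,m\},\tag{1}$$
where $p_k(X)$ is the $k$-th marginal of $X$.

The arithmetic cost of (1) has been studied closely. For $\|C\|_\infty\le1$ and accuracy $\varepsilon$, the multimarginal Sinkhorn method takes $\widetilde O(m^3n^m/\varepsilon^2)$ operations [2]. Tupitsa, Dvurechensky, Gasnikov and Uribe [3] obtained $\widetilde O(m^3n^{m+1/2}/\varepsilon)$ by accelerated alternating minimization, and Augustino et al. [4] reached $\widetilde O(m^2n^m/\varepsilon)$.

The authors of [3] left decentralized methods for future work. There the scarce resource is communication. The first question is whether anything is substantially cheaper than sending all the marginals to one place.

The familiar approaches are not. Dual methods, including the decentralized barycenter algorithms of [5], work with vectors of length $n$. Replacing the marginals by independent samples requires $\Omega(n/\log n)$ samples, already for total variation distance [6]. Short sketches exist for special geometries, at the price of a larger approximation factor [7]. Distributed coupling samplers were recently considered in [8], and linear lower bounds are known for writing out an approximate matching [9].

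The closest algorithmic results estimate matching size or OT from $n^{2-c}$ entries of the cost matrix [10], [11], or estimate matching size with stronger graph queries [12]. They concern $m=2$ and save on access to the graph or the cost. Here the saving must be made on the marginals.

Our contributions, all for fixed accuracy, are the following.

- **A sublinear algorithm.** For every fixed $m$ and every cost, $O(n^{1-c})$ bits suffice to estimate (1) and to sample from an exactly feasible, near-optimal plan (Theorem 7). To our knowledge this is new even for $m=2$.
- **The role of the number of marginals.** For $3\le m\le n$, merely estimating (1) can require $m\,n^{1-O(1/m)-o(1)}$ bits (Theorem 11). Thus a polynomial saving in $n$ is possible exactly when $m$ stays bounded.
- **A separation of two marginals from three.** Suppose the $n$ support points of each agent are also private, with $O(\log n)$-bit descriptions. Two marginals can still be handled with $n^{1-\Omega(1)}$ bits, while three can require $n^{1-o(1)}$ (Theorem 8 and Corollary 12).

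Section II describes the model and a packing form of (1). Section III develops the parts of the algorithm, and Section IV assembles them and counts the bits. Section V proves the lower bounds. Section VI concludes.

## II. The Decentralized MOT Problem

We write $[n]=\{1,\dots,n\}$ and normalize the entries of $C$ to lie in $[0,1]$. All agents know $C$ and share random coins. Only agent $k$ knows $p_k$. Messages are broadcast, and we count their total length. On a connected network, relaying along a spanning tree multiplies this count by $m-1$.

An explicit plan would reveal the marginals. We therefore ask for a plan from which the agents can jointly draw samples.

In Sections II–IV, the parameters $m\ge2$ and $\varepsilon,\gamma\in(0,1/2]$ are fixed and $n$ is large. Implied constants may depend on these parameters, except in exponents, where they are absolute. Put
$$\eta=\varepsilon/10,\qquad L=\lceil mn/\eta\rceil,\qquad N=2n .$$
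The integer $K$ is a small fixed power of $n$, chosen in (7).

Agent $k$ gives its point $i$ exactly $\lfloor L[p_k]_i\rfloor$ *units*. It announces every point with more than $K$ units, together with its count. There are at most $L/K$ such points. Each is split into as few *vertices* as possible, with at most $K$ units per vertex. Every other point is a single vertex.

This gives at most $n+L/K\le N$ vertices per agent. After adding empty vertices, agent $k$ owns a publicly known set $V_k$ of size $N$. Let $V=\bigcup_kV_k$, and let $a_v$ be the number of units at $v$. Then
$$0\le a_v\le K,\qquad \sum_{v\in V_k}a_v\le L .$$
A *probe* of $v$ is a broadcast of $a_v$ by its owner. It costs $O(\log n)$ bits.

An *edge* is a tuple $e=(e_1,\dots,e_m)\in V_1\times\dots\times V_m$. Its *gain* is $g_e=1-C_e$, where $C_e$ is the cost of the underlying points. Added empty vertices are attached to arbitrary points. For a set $E$ of edges, define
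$$P(E)=\max\Big\{\langle g,y\rangle:\ y\in\mathbb R_+^E,\ \sum_{e\ni v}y_e\le a_v\ \ \forall v\in V\Big\}.\tag{2}$$
Let $P^*$ be this value when $E$ contains all edges. Every feasible $y$ has total mass at most $L$.

**Lemma 1.** $P^*\ge L(1-\mathrm{MOT})-\eta L$.

*Proof.* Start from $L$ times an optimal plan. For each of the $mn$ points in turn, scale down its slice if the slice's mass exceeds the point's number of units. Each step removes mass at most one, so the gain falls by at most $mn\le\eta L$. Now distribute each entry among the vertices of its points, in proportion to their units in each coordinate. The result is feasible for (2). ∎

## III. Algorithm Design Based on Constraint Sampling

We look for a sparse set $E$ with $P(E)$ close to $P^*$. The outer scheme is Clarkson's [13], in the approximate form that Assadi [14] used for matchings. One samples edges by weight, solves the sampled problem, and doubles the weight of every edge whose dual constraint is violated.

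The last step needs the whole dual vector, which we cannot afford to communicate. We will compute a small fraction of its coordinates and use them to build a low-weight set containing almost all violated edges that matter.

Let $\Sigma$ be the set of multiples of $\eta/m$ in $[0,2]$. A vector $u\in\Sigma^V$ *violates* an edge $e$ if $\sum_{v\in e}u_v<g_e$.

### A. A local primal-dual solver

We use the following result.

**Theorem 2** (Ghaffari [15]). *There is a randomized algorithm that, given a node of an $M$-node graph of maximum degree $d$, reads $d^{O(1)}\log M$ adjacency lists and accepts or rejects the node. With probability at least $1-1/M$ over coins shared by all calls, the accepted nodes form a maximal independent set.*

We combine it with multiplicative prices in the style of Garg and Könemann [16].

**Lemma 3.** *There is an integer $\lambda=(m/\varepsilon)^{O(1)}$ with the following property. Let $D\ge K$, and let $E$ be a public set with at most $D^{5m^2}$ edges at each vertex. With probability $1-O(1/n)$, the coins determine a feasible $y$ for $P(E)$ and a vector $u\in\Sigma^V$ violating no edge of $E$, such that*
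$$\langle a,u\rangle\le\langle g,y\rangle+3\eta L.\tag{3}$$
*For any $v$, the numbers $u_v$ and $(y_e)_{e\ni v}$ can be computed with $D^\lambda$ probes.*

*Proof.* A *copy* of $e\in E$ is a choice of one unit at each of its vertices. Every unit $\alpha$ has a load $\ell_\alpha$, initially zero. Put $S=\lceil m/\eta^2\rceil$ and run phases $s=1,\dots,S$.

In phase $s$, the price of $\alpha$ is $(1+\eta)^{\ell_\alpha-s}$. A copy of $e$ is *active* if its prices sum to less than $g_e$. The phase has $mS$ steps. Each step picks a maximal family of disjoint active copies and adds one to the loads of their units.

All loads in an active copy are less than $s$, so no load ever exceeds $s$. By maximality, each step increases the total load of every active copy. Inactive copies stay inactive during a phase. Hence no copy is active when the phase ends.

Let $y_e$ be the number of times a copy of $e$ was picked, divided by $S$. This vector is feasible.

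Let $\Pi_s$ be the sum of all prices at the end of phase $s$, with $\Pi_0\le mL$ the number of units. Let $G_s$ be the total gain picked in phase $s$. Picking a copy of $e$ raises the sum of prices by less than $\eta g_e$, so
$$\Pi_s\le\frac{\Pi_{s-1}}{1+\eta}+\eta G_s .$$
Summing over $s$ and rearranging gives
$$\frac1S\sum_{s=1}^S\Pi_s\le\frac{\Pi_0}{\eta S}+(1+\eta)\langle g,y\rangle\le\langle g,y\rangle+2\eta L .$$

Average each unit's end-of-phase prices. Let $u_v$ be the smallest such average at $v$, or $1$ if $v$ is empty, rounded up to $\Sigma$. No edge of $E$ is violated. Rounding adds at most $\eta L$ to $\langle a,u\rangle$, which proves (3).

It remains to compute these quantities locally. For each step, form a graph whose nodes are all potential copies, with unit numbers in $[K]$. Join two nodes if both copies exist, both are active, and they share a unit. Add isolated nodes if there are fewer than $n$. Apply Theorem 2 with fresh coins, and pick the accepted copies that exist and are active.

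A unit lies in at most $D^{5m^2}K^{m-1}$ potential copies. An adjacency list is therefore determined by $D^{O(m^2)}$ probes and loads from the previous step. So each step multiplies the cost of computing a load by at most $D^{O(m^2)}$. There are $mS^2$ steps, which gives the bound on $\lambda$. A union bound over the steps gives the probability. ∎

By weak duality, (3) also gives $\langle g,y\rangle\ge P(E)-3\eta L$.

### B. Bound for the violated weight

Let $w_e\ge0$ be public weights on all edges, with total at most $2N$. Write
$$d(v)=\sum_{e\ni v}w_e,\qquad d(v,v')=\sum_{e\ni v,v'}w_e .$$
For an edge $e$ and a scale $D\ge K$, join $k,l\in[m]$ when $d(e_k,e_l)>1/D$. Let $\mathcal P_D(e)$ be the resulting partition of $[m]$ into connected components. It becomes coarser as $D$ grows. Put
$$\rho=D^{-\lambda-1},\qquad \kappa=11m^2+m(\lambda+1).$$

Call a vertex *excluded* if $d(v)>D$. There are $O(N/D)$ excluded vertices. Call $e$ *regular* if it contains no excluded vertex and $\mathcal P_D(e)=\mathcal P_{D^\kappa}(e)$. The restrictions of $e$ to the blocks of this partition are its *pieces*.

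The regular edges with a given partition have three properties.

- **(R1)** Their total weight at any vertex is at most $D$.
- **(R2)** They have at most $ND^{2m-1}$ distinct pieces on each block.
- **(R3)** If $v,v'$ lie in different pieces of one of them, then $d(v,v')\le D^{-\kappa}$.

Only (R2) needs an argument. If $d(v)\le D$, then fewer than $D^2$ vertices $v'$ of any other part satisfy $d(v,v')>1/D$. A piece is spanned by a tree of such pairs. So there are at most $m^mND^{2(m-1)}\le ND^{2m-1}$ pieces on a block.

**Lemma 4.** *Put each regular edge in $E$ independently with probability $\min\{1,D^{4m^2}w_e\}$. With probability $1-O(1/n)$, both of the following hold.*

1. *Every vertex lies in at most $D^{4m^2+2}$ edges of $E$.*
2. *If $u\in\Sigma^V$ violates no edge of $E$, then the regular edges it violates have total weight at most $ND^{1-4m^2}$.*

*Proof.* Expected degrees are $O(D^{4m^2+1})$ by (R1), so Chernoff's inequality gives the first claim. If a fixed $u$ violates regular edges of weight greater than $ND^{1-4m^2}$, then $E$ misses all of them with probability at most $e^{-ND}$. There are only $|\Sigma|^{mN}=e^{O(N)}$ vectors $u$. ∎

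### C. Prediction of the violated edges

This is the central step. It is inspired by hypergraph containers [17], [18], where a small part of a set spanning few edges determines a superset that also spans few edges. We need a weighted, approximate version that works from a random sample, and we prove it directly.

Fix $u\in\Sigma^V$. A *pattern* consists of a partition $B_1,\dots,B_r$ of $[m]$, with blocks in a fixed order, and a vector $\sigma\in\Sigma^m$. There are $O(1)$ patterns. For a pattern, define:

- $H$, the set of regular edges with this partition and with $\sum_k\sigma_k<g_e$;
- $U_i$, the set of their pieces on $B_i$;
- $I_i\subseteq U_i$, the set of pieces on which $u$ agrees with $\sigma$.

A regular edge is violated exactly when, for some pattern, it lies in $H$ and its pieces lie in $I_1,\dots,I_r$.

The sets $H$ and $U_i$ are public, but the $I_i$ are not. We replace them, one at a time, by public sets $A_i\subseteq U_i$. Suppose $A_1,\dots,A_{i-1}$ have been chosen. For $f\in U_i$, let $H_i(f)$ consist of the edges of $H$ whose pieces lie in
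$$A_1\times\dots\times A_{i-1}\times\{f\}\times I_{i+1}\times\dots\times I_r .$$
Let $h_i(f)$ be the weight of $H_i(f)$. Write $B_{>i}=B_{i+1}\cup\dots\cup B_r$. For a set $R_i\subseteq V$, put
$$\hat h_i(f)=\rho^{-|B_{>i}|}\sum_{e\in H_i(f)}w_e\,\mathbf 1[e_k\in R_i\text{ for all }k\in B_{>i}].\tag{4}$$
Knowing $u$ on $R_i$ is enough to evaluate (4) for every $f$ at once.

> **Algorithm 1: Prediction**
>
> 1. Draw independent sets $R_1,\dots,R_m$, each containing every vertex independently with probability $\rho$. Compute $u$ on them.
> 2. Put $\theta_i=D^{-3m(m+1-i)}$ for $0\le i\le m$.
> 3. For each pattern and $i=1,\dots,r$, set $A_i=\{f\in U_i:\hat h_i(f)\le2\theta_i\}$.
> 4. Return the set $F$ of edges that, for some pattern, lie in $H$ and have their pieces in $A_1,\dots,A_r$.

**Lemma 5.** *Suppose the regular edges violated by $u$ have weight at most $ND^{1-4m^2}$. With probability $1-O(1/D)$, the set $F$ has weight at most $N/D$, and some set of at most $N/D$ vertices meets every violated regular edge outside $F$.*

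*Proof.* Fix a pattern and an index $i$, and condition on $R_1,\dots,R_{i-1}$. The estimate (4) is unbiased.

Two of its terms are independent unless their edges share a vertex in $B_{>i}$. In that case their covariance is at most $\rho^{-m}w_ew_{e'}$. Fix $v\in f$. For a given $e$, every such $e'$ contains $v$ and a vertex of $e$ from a different piece. By (R3), these edges $e'$ have total weight at most $mD^{-\kappa}$. Also $h_i(f)\le D$ by (R1). Therefore
$$\operatorname{Var}\hat h_i(f)\le m\rho^{-m}D^{1-\kappa}=mD^{1-11m^2}.\tag{5}$$

Call $f$ *wrong* if $|\hat h_i(f)-h_i(f)|>\theta_i$. We have $\theta_i\ge D^{-3m^2}$. By (R2) and the inequalities of Chebyshev and Markov, the probability of more than $N\theta_i$ wrong pieces is at most
$$D^{2m-1}\cdot mD^{1-11m^2}\cdot\theta_i^{-3}\le mD^{2m-2m^2}\le mD^{-4}.$$
Assume from now on that this happens for no pattern and no $i$.

Let $W_i$ be the weight of the edges of $H$ with pieces in $A_1,\dots,A_i,I_{i+1},\dots,I_r$. Then
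$$W_{i-1}=\sum_{f\in I_i}h_i(f),\qquad W_i=\sum_{f\in A_i}h_i(f).$$
We claim that
$$W_i\le ND^{2m}\theta_i,\qquad 0\le i\le r.\tag{6}$$
For $i=0$ this follows from the hypothesis, because $1-4m^2\le-3m^2-m$. For $i\ge1$, a piece of $A_i$ contributes at most $3\theta_i$ if it is not wrong, and at most $D$ otherwise. Thus $W_i\le3\theta_iND^{2m-1}+DN\theta_i$, which gives (6).

In particular, $W_r\le ND^{-m}\le ND^{-2}$. Summing over the patterns bounds the weight of $F$ by $N/D$.

A piece of $I_i\setminus A_i$ is either wrong or has $h_i(f)>\theta_i$. By (6),
$$|I_i\setminus A_i|\le N\theta_i+W_{i-1}/\theta_i\le2ND^{-2}.$$
Choose one vertex from each such piece, over all patterns and all $i$. This gives at most $N/D$ vertices. Every violated regular edge outside $F$ contains one of these pieces. ∎

### D. Sampling from a feasible plan

We complete $y/L$ by the rank-one correction used in the rounding procedures of [2], [3]. This correction can be sampled without being computed.

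**Lemma 6.** *Let $y$ be as in Lemma 3. There is a feasible plan $\widehat X$ for (1) with $\langle C,\widehat X\rangle\le1-\langle g,y\rangle/L$. Each independent sample from $\widehat X$ costs $O(D^\lambda\log n)$ bits in expectation.*

*Proof.* Each agent distributes the mass of each point among its vertices so that $v$ receives $\bar p_v\ge a_v/L$. In a *trial*, an agent draws one of its vertices $v$ according to $\bar p$, and the agents compute $(y_e)_{e\ni v}$. The trial returns an edge $e\ni v$ with probability $y_e/(L\bar p_v)$. With the remaining probability it declares $v$ *left over*. For every agent, a trial ends with a left-over vertex with the same probability $\tau=1-\|y\|_1/L$.

Agent 1 makes one trial. If it returns an edge, output that edge. Otherwise, every other agent repeats trials until it has a left-over vertex, and the $m$ left-over vertices are output. The expected number of trials is at most $m$.

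Let $r_k$ be the restriction of $\bar p$ to $V_k$ minus the $k$-th marginal of $y/L$. The output has law
$$y/L+\tau^{1-m}\,r_1\otimes\dots\otimes r_m,$$
where the second term is omitted if $\tau=0$. Its marginals are given by $\bar p$. Mapping vertices back to points gives $\widehat X$. The cost bound follows because gains are nonnegative. ∎

## IV. Communication Complexity of Multimarginal OT

Lemma 5 concerns only regular edges. We use enough scales that most of an optimal solution is regular at one of them. Set
$$J=\lceil m/\eta\rceil,\quad K=\big\lfloor n^{\gamma/(2\kappa^J)}\big\rfloor,\quad D_j=K^{2\kappa^{j-1}},\quad T=\lceil2m\eta^{-1}\log_2N\rceil.\tag{7}$$
Then $D_{j+1}=D_j^\kappa$ and $D_{J+1}\le n^\gamma$.

> **Algorithm 2: Decentralized MOT**
>
> 1. Form the vertices as in Section II. Give every edge weight $N^{1-m}$.
> 2. For $t=1,\dots,T$:
>    - For $j=1,\dots,J$, work at scale $D_j$ with fresh coins. Sample $E_{t,j}$ by Lemma 4. Let Lemma 3 define a dual vector $u^{t,j}$ for it. Apply Algorithm 1 to $u^{t,j}$, obtaining $F_{t,j}$.
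>    - Double the weights of the edges in $F_t=\bigcup_jF_{t,j}$.
> 3. Put $E^*=\bigcup_{t,j}E_{t,j}$. Define $\widehat X$ by applying Lemmas 3 and 6 to $E^*$ with $D=D_J$.

**Theorem 7.** *For every $m\ge2$ and $\varepsilon,\gamma\in(0,1/2]$ there is $c=\gamma(\varepsilon/m)^{O(m/\varepsilon)}>0$ such that the following holds for all costs and marginals. With probability $1-o(1)$, Algorithm 2 uses $O(n^{1-c})$ bits and defines a plan $\widehat X$ with*
$$p_k(\widehat X)=p_k\quad(k\in[m]),\qquad \langle C,\widehat X\rangle\le\mathrm{MOT}+\varepsilon .$$
*Each subsequent independent sample from $\widehat X$ costs $O(n^\gamma)$ bits in expectation.*

*Proof.* While the conclusions of Lemmas 3–5 hold, each round adds at most $JN/K^2$ to the total weight. This total starts at $N$, so it stays below $2N$ and the lemmas remain applicable. By a union bound, all calls succeed with probability $1-o(1)$.

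We claim that
$$P(E^*)\ge P^*-6\eta L.\tag{8}$$
Suppose not, and let $y^*$ attain $P^*$. By (3), every $u=u^{t,j}$ satisfies $\langle a,u\rangle<P^*-3\eta L$. On the other hand,
$$P^*=\sum_ey^*_eg_e\le\langle a,u\rangle+\sum_{e\text{ violated by }u}y_e^* .$$
So every $u^{t,j}$ violates edges of $y^*$-mass greater than $3\eta L$.

Fix $t$. For any edge $e$, the partitions $\mathcal P_{D_1}(e),\dots,\mathcal P_{D_{J+1}}(e)$ become successively coarser, so they change at most $m-1$ times. Hence, for some $j$, the edges whose partition changes between $D_j$ and $D_{j+1}$ have $y^*$-mass at most $(m-1)L/J\le\eta L$.

At this scale, the excluded vertices and the exceptional vertices of Lemma 5 number $O(N/K^2)$. Each carries $y^*$-mass at most $K$. The edges meeting them therefore have mass $O(N/K)\le\eta L$. Every other violated edge belongs to $F_{t,j}$. Thus $F_t$ has $y^*$-mass at least $\eta L$.

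This holds for every $t$, and $\|y^*\|_1\le L$. So some edge is doubled at least $\eta T$ times. Its final weight is at least $N^{1-m}N^{2m}>2N$, a contradiction. This proves (8).

The degrees of $E^*$ are at most $TJD_J^{4m^2+2}\le D_J^{5m^2}$, so Lemma 3 applies in Step 3. Together with Lemma 1 and (8), it gives
$$\langle g,y\rangle\ge P^*-9\eta L\ge L(1-\mathrm{MOT}-\varepsilon).$$
Lemma 6 now gives feasibility and the cost bound. It also gives the sampling bound, since $D_J^{\lambda+1}\le n^\gamma$.

Finally we count the bits. Step 1 costs $O(n\log n/K)$. At scale $D_j$, Algorithm 1 needs $O(ND_j^{-\lambda-1})$ dual coordinates with high probability, by Chernoff's inequality. Each costs $D_j^\lambda$ probes. Step 2 therefore costs $O(n\log^2n/K^2)$ bits. Everything else is computed from public data. We may take $c=\gamma/(3\kappa^J)$. ∎

Averaging the costs of $O(\varepsilon^{-2})$ samples estimates the value of (1) within $2\varepsilon$ with probability $0.9$. By rescaling $\varepsilon$ and stopping unusually long runs, we get an $\varepsilon$-estimate with probability $3/4$ and worst-case cost $n^{1-\Omega(1)}$.

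We next allow *private supports*. A cost function on $(\{0,1\}^\beta)^m$ with values in $[0,1]$ is public, where $\beta\ge\log_2n$. Each agent alone knows its $n$ points and their masses. Nobody now knows the tensor $C$.

**Theorem 8.** *For $m=2$, Theorem 7 holds with private supports, with both communication bounds multiplied by $\beta$.*

*Proof.* Here $d(e_1,e_2)=w_e$. At scale $D$, call an edge *light* if $w_e\le D^{-\kappa}$ and *heavy* if $w_e>1/D$. These are exactly the edges whose partitions at $D$ and $D^\kappa$ agree. A heavy edge is a single piece with $\hat h_1(e)=w_e>2\theta_1$, so it never enters $F$ at this scale.

The weights are no longer public. Instead, each owner keeps a *tag* of $O(\log n)$ bits for each vertex. We maintain that all past and present weights of an edge are determined by the points and tags of its two ends. To *show* a vertex is to send its index, point and tag, which costs $O(\beta)$ bits. We make three changes.

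*Regularity.* Each agent shows a fresh sample of its vertices, drawn at rate $\rho$. The other agent uses it to estimate the weight of light edges at each of its own vertices. It flags a vertex, in its tag, if the estimate exceeds $D/2$. Every term of an estimate is at most $D^{-\kappa}/\rho\le1$. By Chernoff's inequality, with probability $1-O(1/n)$, unflagged vertices have light weight at most $D$ and flagged ones have at least $D/4$.

Declare a light edge regular if neither end is flagged. Declare a heavy edge regular if the weight of heavy edges at each end is at most $D$. The light and heavy edges discarded by these rules are met by $O(N/D)$ vertices, which take the place of the excluded vertices. Properties (R1) and (R3) hold by construction. Property (R2) holds because there are at most $2ND$ heavy edges.

*Access to the sample.* To list the edges of $E_{t,j}$ at $v$, its owner shows $v$. The other agent can then compute every weight and gain at $v$. It shows the neighbors along regular light edges selected by the common coins. If the heavy weight at $v$ is at most $D$, it also shows the fewer than $D^2$ heavy neighbors, whose heavy weights the owner of $v$ checks. This costs $\beta D^{O(1)}$ bits. Apart from the factor $\beta$, it is absorbed by increasing $\lambda$ by a constant factor.

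*Prediction.* For light edges, both $h_1(v)$ and $h_2(v)$ are sums over the other agent's vertices, with terms at most $D^{-\kappa}$. The owner of $v$ estimates them from a fresh sample shown at rate $\rho$, together with its dual coordinates. The variance is at most $D^{1-\kappa}/\rho$, within (5), so the proof of Lemma 5 is unchanged. Membership in $A_1$, and then in $A_2$, is appended to the tags.

Membership in $F$ is now determined by points and tags. Each pair $(t,j)$ adds $O(1)$ bits to a tag, so the invariant is preserved. The rest of the proof of Theorem 7 applies as written. ∎

## V. Lower Bounds

The lower bounds hold already for estimating the value, with any number of rounds. Notation in this section is independent of Sections III and IV. We start from a known query bound.

**Theorem 9** (Raskhodnikova, Ron, Shpilka and Smith [19]). *Fix $\varepsilon<1/2$. A randomized algorithm that estimates the number of distinct entries of a sequence in $[q]^q$ within $\varepsilon q$, with probability $2/3$, must read $q^{1-o(1)}$ entries.*

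We hide each entry between two groups of agents. Göös and Jain [20] proved a polynomial lower bound for a related split collision problem. To reach exponents near one, we need a lifting theorem whose gadget has a whole field element as its output. The next proof adapts the Boolean simulations of Göös, Pitassi and Watson [21] and Chattopadhyay et al. [22].

Let $q$ be a large power of two and let $b\ge240$. For $x,y\in(\mathbb F_q^b)^q$, put
$$G(x,y)=(\langle x_i,y_i\rangle)_{i\in[q]}\in\mathbb F_q^q .$$

**Lemma 10.** *For every deterministic two-party protocol with $B$ bits, there is a randomized algorithm that reads $O(B/b)$ entries of any $z\in\mathbb F_q^q$ and has the following property. Its output is within $O(B/q^3)$ in total variation of the protocol's output on a uniform pair from $G^{-1}(z)$.*

*Proof.* We may assume that the parties alternate single bits for $2B$ rounds. Identify sets with their uniform distributions. Call $X$ *$\delta$-dense on $F\subseteq[q]$* if
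$$\Pr[X_J=a]\le q^{-\delta b|J|}\quad\text{for all }J\subseteq F\text{ and all }a .$$

We maintain a rectangle $X\times Y$ consistent with the transcript, and a set $F$ of unread coordinates. Outside $F$, the map $G$ equals $z$ on the whole rectangle. The next speaker's set is $0.8$-dense on $F$, and the listener's set is $0.9$-dense. Initially the rectangle is the whole space and $F=[q]$. We describe a round in which the owner of $X$ speaks.

*Character estimates.* Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. For $\alpha\in\mathbb F_q^F$ with support $A$ of size $t\ge1$, put $\chi_\alpha(x,y)=\psi(\sum_i\alpha_i\langle x_i,y_i\rangle)$. As a matrix in $(x_A,y_A)$, this is a Hadamard matrix of norm $q^{bt/2}$. The distributions of $X_A$ and $Y_A$ have Euclidean norm at most $q^{-0.4bt}$. Hence, whenever $|f|,|g|\le1$,
$$|\mathbb E\,f(X)g(Y)\chi_\alpha(X,Y)|\le q^{-0.3bt}.\tag{9}$$

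Call $x$ *good* if
$$|\mathbb E_Y\,\mathbf 1[Y_J=a]\,\chi_\alpha(x,Y)|\le q^{-b|J|-5t}\tag{10}$$
for all such $\alpha$, all $J\subseteq F$ with $|J|\le t/8$, and all $a$.

Take $f$ in (9) to be the sign of the expectation in (10). Markov's inequality shows that one instance of (10) fails with probability at most $q^{(-0.3b+b/8+5)t}$. For each $t$ there are at most $q^{2t}$ choices of $\alpha$ and $2q^{(b+1)t/8}$ choices of $(J,a)$. So $X$ fails to be good with probability at most
$$\sum_{t\ge1}2q^{(-0.05b+7.125)t}=O(q^{-4}).$$

For good $x$ and $I\subseteq F$, Fourier inversion and (10) with $J=\emptyset$ give
$$\Pr_Y[G_I(x,Y)=z_I]=q^{-|I|}(1\pm2q^{-3}).\tag{11}$$
For nonempty $J\subseteq F\setminus I$, apply the same inversion with the factor $\mathbf 1[Y_J=a]$. At most $2q^{16|J|-2}$ characters have support smaller than $8|J|$, and each contributes at most $q^{-0.9b|J|}$. By (10), the others contribute at most $2q^{-b|J|-3}$ in total. Dividing by (11) and using $16\le0.1b$, we get
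$$\Pr[Y_J=a\mid G_I(x,Y)=z_I]\le q^{-0.8b|J|}.\tag{12}$$

Finally, (9) with $f=g=1$ gives $\Pr[G_F(X,Y)=z_F]=q^{-|F|}(1\pm2q^{-3})$. Compare this with (11) for $I=F$. It follows that the $x$-marginal of a uniform pair in $(X\times Y)\cap G^{-1}(z)$ is within $O(q^{-3})$ of uniform on $X$.

*One round.* Split $X$ according to the bit sent. Partition each half by repeating the following operation on its remaining set $X'$. Choose an inclusion-maximal $I\subseteq F$, possibly empty, for which some $a$ has $\Pr[X'_I=a]\ge q^{-0.9b|I|}$. Split off the part $\{x\in X':x_I=a\}$. By maximality, this part is $0.9$-dense on $F\setminus I$.

The simulator selects the part containing a uniform element of $X$. It aborts if the part has no good element, or if $|X'|<q^{-3}|X|$ when the part was split off. This has probability $O(q^{-3})$.

Otherwise it reads $z_I$, replaces $X$ by the part, restricts $Y$ to $\{y:G_I(a,y)=z_I\}$, and removes $I$ from $F$. By (12), the invariant holds with the roles exchanged. The restriction of $Y$ loses no pair of $G^{-1}(z)$ whose first component is in the part. So each round adds $O(q^{-3})$ to the simulation error.

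*Number of entries read.* Let $H_\infty$ be min-entropy to base $q$, and put
$$\Phi=2b|F|-H_\infty(X_F)-H_\infty(Y_F).$$
Then $\Phi\ge0$ always, and $\Phi=0$ initially. Passing to $X'$ adds at most $3$. Fixing and removing the speaker's coordinates in $I$ subtracts at least $0.1b|I|$. Restricting $Y$ adds at most $|I|+1$, by (11). Removing the listener's coordinates does not increase $\Phi$. Summing over rounds gives $(0.1b-1)\sum|I|\le8B$. ∎

**Theorem 11.** *Fix $\varepsilon<1/2$. Let $1\le s\le n$ and $m\ge2s+1$. Divide the agents into two groups, each with at least $s$ members. There is a public cost tensor with entries in $\{0,1\}$ for which every protocol estimating (1) within $\varepsilon$, with probability $3/4$, exchanges at least*
$$s\,n^{s/(s+240)-o(1)}$$
*bits between the groups in the worst case. The $o(1)$ term is uniform in $s$ and $m$.*

*Proof.* Let $q$ be the largest power of two with $2q^{1+240/s}\le n$. Put
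$$\ell=\lceil240\log_2q/s\rceil,\qquad b=\lfloor s\ell/\log_2q\rfloor .$$
Then $q2^\ell\le n$ and $\max\{240,\,s/(2\log_2q)\}\le b\le s+240$. Also $bq=o(q^3)$. This is clear for $s\le480$, and for larger $s$ we have $s\le n=O(q^{3/2})$.

Given $x$ and $y$, cut each $x_i$ and each $y_i$ into $s$ strings of $\ell$ bits, padding with zeros. Choose $s$ agents in the first group. Give the $k$-th of them the uniform distribution on the $q$ points
$$(i,\ k\text{-th string of }x_i),\qquad i\in[q].$$
Encode $y$ in the same way with $s$ agents of the second group. One further agent has the uniform distribution on $\mathbb F_q$. Any remaining agents have fixed marginals and do not affect the cost.

A tuple has cost zero if the $2s$ indices agree and the two assembled vectors have inner product equal to the further agent's field element. Every other tuple has cost one. This tensor does not depend on $x$ or $y$.

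Let $z=G(x,y)$ have $r$ distinct entries. Zero-cost tuples in the support of a plan use only these $r$ field elements, so they carry mass at most $r/q$. Equality is reached by choosing one index for each distinct entry and coupling the remaining mass arbitrarily. Hence
$$\mathrm{MOT}=1-r/q .$$

Suppose a protocol exchanges $B\le bq$ bits between the groups. Sample its coins and apply Lemma 10. We estimate $r$ within $\varepsilon q$, with probability $3/4-o(1)$, from $O(B/b)$ entries of $z$. Theorem 9 gives $B\ge bq^{1-o(1)}$. This also holds trivially if $B>bq$, and it implies the stated bound. ∎

**Corollary 12.** *Fix $\varepsilon\in(0,1/2)$, and consider estimating (1) within $\varepsilon$ for the worst cost.*

1. *With public supports, the communication is $n^{1-\Omega(1)}$ if $m$ is bounded. It is $m\,n^{1\pm o(1)}$ if $m\to\infty$ and $m\le n$.*
2. *With private supports and $\beta=241\lceil\log_2n\rceil$, it is $n^{1-\Omega(1)}$ for $m=2$. It is $n^{1\pm o(1)}$ for every fixed $m\ge3$.*

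*Proof.* The sublinear bounds are Theorems 7 and 8. For the near-linear upper bounds, every agent broadcasts its unit counts, and its points if they are private. This determines $P^*$. By Lemma 1 and the completion in Lemma 6, $1-P^*/L$ is within $\eta$ of $\mathrm{MOT}$.

For the first lower bound, take $s=\lfloor(m-1)/2\rfloor$ in Theorem 11. For the second, use its construction with $s=1$, $b=240$, and $q$ the largest power of two not exceeding $n$. Each marginal then has at most $n$ points, of at most $241\log_2q$ bits each, and $q^{1-o(1)}$ bits must be exchanged. ∎

## VI. Conclusions

For general costs and fixed accuracy, we have determined when decentralization saves a power of $n$ over transmitting the marginals. With public supports, it does so for any bounded number of marginals and not when that number grows. With private supports, it does so only for two.

The algorithm is a complexity result and not a practical method. The exponent $c$ is very small, and with public supports every agent still works through the whole tensor. We have also not found the best exponent: our bounds place it between $(\varepsilon/m)^{O(m/\varepsilon)}$ and $O(1/m)$. It remains open whether it can be made independent of $\varepsilon$.
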